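# No Convex Loss Removes the Bias of Template Estimation under Folded Isotropic Noise: Euclidean and Hyperbolic Spaces Quotiented by a Compact Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** When noisy data are known only up to a group action, the Fréchet mean in the quotient space is a biased estimator of the template. One may hope that a median, or another convex function of the quotient distance, removes this bias. We prove that it does not. Consider a compact group of isometries of a Euclidean or hyperbolic space of dimension at least two, a convex loss and an isotropic noise, under mild moment and regularity assumptions. If registration lowers the expected loss of the template, then the template is not even a local minimum of the criterion, whatever the noise level. For the squared distance, the noise only needs to be centred. Both results hold on the sphere when the group has a fixed point, under hemisphere conditions. In the Euclidean case, among twice differentiable losses, the hypotheses are sharp: the statement fails for every non-convex loss, and without isotropy it fails in the plane for every non-quadratic convex loss.

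## Introduction

In shape analysis and in computational anatomy, observations are often modelled as noisy copies of a template, each seen in an unknown pose. The poses form a group, and the template is usually estimated by minimising the mean squared distance to the orbits of the data. This estimator is inconsistent. The square is not the only possible choice: geometric medians have been proposed for atlas estimation [7], and $L^p$ means [1] and the Huber loss [8] are standard alternatives. It is then natural to ask whether the inconsistency comes from the square.

Here the total space $(M,d)$ is the Euclidean space $\mathbb R^n$, the hyperbolic space $\mathbb H^n$ or the unit sphere $\mathbb S^n$, with $n\ge2$ and curvature $\kappa\in\{0,-1,1\}$. A group $G$ of isometries acts on $M$ and fixes a point $o$. Replacing $G$ by its closure changes nothing below, so we take $G$ compact. In $\mathbb R^n$ and $\mathbb H^n$, every compact group has a fixed point by Cartan's theorem. The quotient distance between two orbits is
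$$\rho([x],[y])=\min_{g\in G}d(g\cdot x,y).$$

A *loss* is a continuous non-decreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. The noisy template is a random point $Y$, of which only the orbit is observed. With infinitely many observations, one minimises
$$J(\mu)=\mathbb E\,\varphi\big(\rho([\mu],[Y])\big).$$
The loss $x^2/2$ gives the Fréchet mean, and the loss $x$ gives the median.

Let $y_0$ be the template. We write
$$Y=\exp_{y_0}(re),\qquad r=d(y_0,Y),\qquad \delta=\rho([y_0],[Y])\le r,$$
where $e$ is a unit tangent vector at $y_0$. The noise is *isotropic* if $e$ is uniform and independent of $r$. It is *folded* if registration lowers the expected loss of the template, that is, if
$$\mathbb P\big(\varphi(\delta)<\varphi(r)\big)>0.\tag{F}$$
Our question is the following: for which losses does (F) prevent $y_0$ from minimising $J$?

For the squared distance, Allassonnière, Devilliers and Pennec [2] proved that folding creates a bias when a finite group of translations acts on images, $Y$ has a density, and the template has a trivial isotropy group. Devilliers, Allassonnière, Trouvé and Pennec [5, Theorem 4.1] extended this to any linear isometric action on a Hilbert space and any non-zero template. They also treated templates fixed by the group and gave bounds on the bias. The same authors studied large noise in [6], including for some non-isometric actions. On manifolds, Miolane, Holmes and Pennec [9] expanded the bias for a Gaussian noise whose level tends to zero. Bigot and Charlier [4] considered shifted curves and images. Recently Mixon, Needham and Willey [10, Example 3.10] showed that a bias can occur without any folding.

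All these results concern the squared distance. We know of no general inconsistency theorem for another loss, nor of one valid at every noise level for a non-fixed template in a curved space.

We borrow from [2,5] the idea of moving the template away from a fixed point of the group. In their setting, registering an observation can only increase its outward pull on the template. This is false for other losses. For the median in $\mathbb R^n$, an observation registered onto the segment between $o$ and $y_0$ pulls inward with the greatest possible force. We show that such effects are outweighed on average over each sphere centred at the template. The proof turns this average into an integral over a ball, which has a sign on each radius.

Section 1 proves that (F) implies a bias in two settings, stated precisely at its start: the squared distance with a centred noise, and a convex loss with an isotropic noise (Theorem 1). The first setting contains the main theorem of [2], and is new only for $\kappa\ne0$. The second is our main contribution. Section 2 shows by Euclidean examples that neither convexity nor isotropy can be removed from it (Theorem 2).

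## 1 Existence of a bias for any convex loss

We assume that $R=d(o,y_0)>0$, and that $R<\pi/2$ if $M=\mathbb S^n$. We work in one of the following settings.

**(A)** The loss is $\varphi(x)=x^2/2$, with $\mathbb E(r^2)<\infty$ and $\mathbb E(re)=0$. If $M=\mathbb S^n$, then $d(o,Y)\le\pi/2$ almost surely.

**(B)** The loss is convex and the noise is isotropic, with $r>0$ almost surely and $\mathbb E\varphi(r+c)<\infty$ for all $c>0$. Either $Y$ has a density or $\varphi$ is differentiable on $(0,\infty)$. If $M=\mathbb S^n$, then $r<\pi/2$ almost surely.

Let $u$ be the unit tangent vector at $y_0$ pointing away from $o$, and let $\mu_s=\exp_{y_0}(su)$. We first differentiate $J(\mu_s)$ at $s=0$, and then find the sign of the derivative.

### 1.1 Differentiation of the Criterion along a Ray

Let $\operatorname{sn}x$ be $x$, $\sinh x$ or $\sin x$ for $\kappa=0,-1,1$ respectively. Put
$$\operatorname{cs}=\operatorname{sn}',\qquad \operatorname{tn}=\operatorname{sn}/\operatorname{cs},\qquad \operatorname{md}x=\int_0^x\operatorname{sn}.$$
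In a triangle whose sides $a,b$ enclose an angle $\alpha$, the third side $c$ is given by the law of cosines:
$$\operatorname{md}c=\operatorname{md}a+\operatorname{cs}a\,\operatorname{md}b-\operatorname{sn}a\,\operatorname{sn}b\,\cos\alpha.\tag{1}$$

Write $y_0=\exp_o(R\omega)$ and $Y=\exp_o(b\xi)$, with $\omega,\xi$ unit vectors and $b=d(o,Y)$. The group acts orthogonally on $T_oM$. Put $C=\max_g\langle\xi,g\omega\rangle$ and $\delta_s=\rho([\mu_s],[Y])$. For small $s$, (1) gives
$$\operatorname{md}\delta_s=\operatorname{md}b+\operatorname{cs}b\,\operatorname{md}(R+s)-C\operatorname{sn}b\,\operatorname{sn}(R+s).\tag{2}$$
The optimal registration does not depend on $s$, so this expression is smooth, and
$$-\frac{d}{ds}\Big|_{s=0}\operatorname{md}\delta_s=C\operatorname{sn}b\,\operatorname{cs}R-\operatorname{cs}b\,\operatorname{sn}R.\tag{3}$$

The same formulas hold for $d(\mu_s,Y)$, with $C_0=\langle\xi,\omega\rangle$ in place of $C$. In that case (3) equals $\operatorname{sn}r\,\langle e,u\rangle$, by (1) applied at the vertex $y_0$. Moreover (2) gives
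$$\operatorname{md}r-\operatorname{md}\delta=(C-C_0)\operatorname{sn}b\,\operatorname{sn}R.$$
Hence, when $\delta>0$,
$$\gamma:=-\frac{d\delta_s}{ds}\Big|_{s=0}=\frac1{\operatorname{sn}\delta}\Big(\operatorname{sn}r\,\langle e,u\rangle+\frac{\operatorname{md}r-\operatorname{md}\delta}{\operatorname{tn}R}\Big).\tag{4}$$

Since $|\delta_s-\delta|\le|s|$, we have $|\gamma|\le1$. By convexity, the difference quotients of $\varphi(\delta_s)$ are bounded by $\varphi(r+2)$ for $|s|\le1$. We may therefore differentiate under the expectation as soon as $s\mapsto\varphi(\delta_s)$ is almost surely differentiable at $0$.

This is clear in setting (A). In setting (B), we check two points.

- Almost surely $\delta>0$. Indeed $\delta=0$ forces $d(o,Y)=R$. For a given $r>0$, (1) then fixes the value of $\langle e,u\rangle$, which has probability zero because $n\ge2$.
- Almost surely $\varphi$ is differentiable at $\delta$ and at $r$. This needs a proof only when $Y$ has a density. A convex function has countably many corners, so it suffices that the positive level sets of a distance function be null. They are, since the gradient of this function has norm one almost everywhere on them, while the gradient of a Lipschitz function vanishes almost everywhere on a level set.

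In both settings, the slope
$$S=-\frac{d}{ds}\Big|_{s=0}J(\mu_s)$$
is thus well defined. In setting (B), it equals $\mathbb E\big(\varphi'(\delta)\gamma\big)$.

### 1.2 The Squared Distance with a Centred Noise

Consider setting (A). Eliminating $C$ between (2) and (3) gives $-\frac d{ds}\big|_{s=0}\delta_s^2/2=Q(b,\delta)$, where
$$Q(b,x)=\begin{cases}
(b^2-R^2-x^2)/(2R)&\text{if }\kappa=0,\\[3pt]
\big(\cosh b\,\frac{x}{\sinh x}-\cosh R\;x\coth x\big)/\sinh R&\text{if }\kappa=-1,\\[3pt]
\big(\cos R\;x\cot x-\cos b\,\frac x{\sin x}\big)/\sin R&\text{if }\kappa=1,
\end{cases}$$
extended by continuity at $x=0$.

In each case $Q(b,\cdot)$ is strictly decreasing. On the sphere this holds on $[0,\pi)$ because $\cos R>0$ and $\cos b\ge0$, and we have $r\le R+b<\pi$.

The same computation without registration gives $Q(b,r)=r\langle e,u\rangle$, whose expectation is zero. Therefore
$$S=\mathbb E\big(Q(b,\delta)-Q(b,r)\big)\ge0,\tag{5}$$
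with strict inequality if and only if (F) holds.

### 1.3 Integration over a Sphere of Noise

We turn to setting (B). In this subsection and the next, $r>0$ is fixed, with $r<\pi/2$ on the sphere. We write $\mathbb E_e$ for the average over the unit sphere of $T_{y_0}M\simeq\mathbb R^n$. For now we replace $\varphi'$ by a non-decreasing $C^1$ function $\psi$ which vanishes near $0$.

For $p$ in the orbit of $y_0$, write $p=\exp_{y_0}(s_pe_p)$ with $s_p=d(y_0,p)$ and $\|e_p\|=1$. Put $v_p=\operatorname{sn}(s_p)\,e_p$ and $m_p=\operatorname{md}s_p$. Since $d(o,p)=R$, (1) applied at $y_0$ gives
$$\langle u,v_p\rangle=-m_p/\operatorname{tn}R.\tag{6}$$

On the closed unit ball of $T_{y_0}M$, define the convex Lipschitz function
$$\ell(z)=\max_p\big(\operatorname{sn}r\,\langle z,v_p\rangle-\operatorname{cs}r\;m_p\big).$$
Taking $p=y_0$ shows that $\ell\ge0$, and $\ell(0)=0$ because $\operatorname{cs}r>0$. On the unit sphere, (1) gives
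$$\ell(e)=\operatorname{md}r-\operatorname{md}\delta.\tag{7}$$
By convexity, $\ell\le\operatorname{md}r$ on the whole ball.

At a point $z$ where $\ell$ is differentiable, $\nabla\ell=\operatorname{sn}r\;v_p$ for any maximising $p$. Then $\langle z,\nabla\ell\rangle-\ell=\operatorname{cs}r\;m_p$, and (6) yields
$$\langle u,\nabla\ell\rangle=-\frac{\operatorname{tn}r}{\operatorname{tn}R}\big(\langle z,\nabla\ell\rangle-\ell\big)\quad\text{almost everywhere.}\tag{8}$$

For $x\in[0,\operatorname{md}r]$, define $D(x)\in[0,r]$ by $\operatorname{md}D(x)=\operatorname{md}r-x$, and put
$$W(x)=\frac{\psi(D(x))}{\operatorname{sn}D(x)}.$$
The function $W$ is $C^1$ on this interval, because $\psi$ vanishes near $0$. By (4) and (7),
$$\psi(\delta)\gamma=W(\ell(e))\Big(\operatorname{sn}r\,\langle e,u\rangle+\frac{\ell(e)}{\operatorname{tn}R}\Big).$$

We apply the divergence theorem to the Lipschitz vector field $W(\ell)\,u$ on the unit ball. Using (8) and polar coordinates, and writing $\lambda(t)=\ell(te)$, we get
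$$\mathbb E_e\big(W(\ell(e))\langle e,u\rangle\big)=-\frac{\operatorname{tn}r}{\operatorname{tn}R}\;\mathbb E_e\int_0^1t^{n-1}W'(\lambda)\,(t\lambda'-\lambda)\,dt.$$
With $L=\ell(e)$ and $K=\operatorname{sn}r\,\operatorname{tn}r$, we conclude that
$$\mathbb E_e\big(\psi(\delta)\gamma\big)=\frac{\mathbb E_e\,I(e)}{\operatorname{tn}R},\qquad I(e)=W(L)L-K\int_0^1t^{n-1}W'(\lambda)\,(t\lambda'-\lambda)\,dt.\tag{9}$$

### 1.4 An Inequality on Each Radius

Unlike $\psi(\delta)\gamma$, the quantity $I(e)$ has a sign. To state this, put
$$\theta=\frac{\operatorname{tn}\frac{r+\delta}2}{\operatorname{tn}r}\in(0,1],\tag{10}$$
so that $\theta<1$ exactly when $\delta<r$. In $\mathbb R^n$, $\theta=(r+\delta)/(2r)$. The addition formulas give $L=2\operatorname{sn}\frac{r+\delta}2\operatorname{sn}\frac{r-\delta}2$, and hence
$$L=\operatorname{tn}\tfrac{r+\delta}2\;(\operatorname{sn}r-\operatorname{sn}\delta)=(1-\theta)\operatorname{sn}r\,\operatorname{sn}(r+\delta).\tag{11}$$

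**Lemma 1.** *For every direction $e$ such that $\delta>0$,*
$$I(e)\ge\tfrac13\,\psi(\delta)\,(r-\delta)\,(1-\theta^{n-1}).$$

*Proof.* If $\delta=r$, then $L=0$. By convexity $\lambda$ vanishes identically, and both sides are zero. Assume now that $0<\delta<r$. Below, $\lambda'$ denotes the left derivative.

*Step 1: the slope of $\lambda$.* Let $p$ be a point of the orbit closest to $\exp_{y_0}(re)$. It is a maximiser in the definition of $\ell(e)$, and $s_p\le r+\delta$ by the triangle inequality. On the sphere, $r+\delta<\pi$. Therefore
$$\lambda'(1)\le\operatorname{sn}r\,\langle e,v_p\rangle=L+\operatorname{cs}r\;m_p\le L+\operatorname{cs}r\,\operatorname{md}(r+\delta).$$
By (1) with sides $r$ and $r+\delta$ and angle $0$, the right-hand side is $\operatorname{sn}r\,\operatorname{sn}(r+\delta)$. So (11) gives
$$\lambda'(1)\le\frac L{1-\theta}.\tag{12}$$

*Step 2: a change of variable.* The function $\lambda$ vanishes on an interval $[0,t_0]$ and is strictly increasing on $[t_0,1]$. For $t>t_0$, let
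$$\beta(t)=t-\lambda(t)/\lambda'(t)$$
be the zero of its tangent line. Convexity and $\lambda(0)=0$ give $\beta\ge0$. For $t_0<t<t'$, we have $\lambda(t')-\lambda(t)\le\lambda'(t')(t'-t)$, and so
$$\beta(t')\ge t-\frac{\lambda(t)}{\lambda'(t')}\ge\beta(t).$$
Thus $\beta$ is non-decreasing, and $\beta\le\beta(1)\le\theta$ by (12).

For $x\in(0,L]$, let $t(x)$ be the solution of $\lambda(t)=x$, and put $A(x)=t(x)^{n-1}\beta(t(x))$. The function $A$ is non-negative and non-decreasing. Moreover $A(x)\le\theta\,t(x)^{n-1}$, and
$$I(e)=W(L)L-K\int_0^LW'(x)A(x)\,dx.$$

*Step 3: convexity of the loss.* On $[0,L]$, write $W=\Psi j$ with $\Psi=\psi\circ D$ and $j=1/\operatorname{sn}D$. Both factors are $C^1$. The function $\Psi$ is non-increasing, and $j$ is positive and increasing. Put $B(x)=\int_0^xAj'$. Since $A$ is non-decreasing, $B\le Aj$. An integration by parts gives
$$\int_0^LW'A=\Psi(L)B(L)+\int_0^L\Psi'\,(Aj-B)\le\psi(\delta)\int_0^LAj'.$$
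On the other hand, the first identity in (11) gives
$$K\theta\int_0^Lj'=\operatorname{sn}r\;\operatorname{tn}\tfrac{r+\delta}2\,\Big(\frac1{\operatorname{sn}\delta}-\frac1{\operatorname{sn}r}\Big)=\frac L{\operatorname{sn}\delta}.$$
Hence $W(L)L=\psi(\delta)K\theta\int_0^Lj'$, and
$$I(e)\ge\psi(\delta)\,K\int_0^L(\theta-A)\,j'\ge\psi(\delta)\,K\theta\int_0^L\big(1-t(x)^{n-1}\big)j'(x)\,dx\ge0.\tag{13}$$

*Step 4: the explicit bound.* By convexity and (12), $x\ge L-(1-t(x))L/(1-\theta)$. In other words,
$$t(x)\le\theta\,(1-x/L)+x/L.$$
As $t\mapsto t^{n-1}$ is increasing and convex, we get $1-t(x)^{n-1}\ge(1-\theta^{n-1})(1-x/L)$. Next,
$$\int_0^L(L-x)j'(x)\,dx=\int_0^L\big(j(x)-j(0)\big)dx=\int_\delta^r\Big(1-\frac{\operatorname{sn}D}{\operatorname{sn}r}\Big)dD,$$
and $K\theta/L=\operatorname{sn}r/(\operatorname{sn}r-\operatorname{sn}\delta)$. So (13) gives
$$I(e)\ge\psi(\delta)(1-\theta^{n-1})\int_0^{r-\delta}\frac{N(x)}{N(r-\delta)}\,dx,\qquad N(x)=\int_0^x\operatorname{cs}(r-y)\,dy.$$

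For $a\in[0,1]$ and $y\in[0,r]$, we have $\operatorname{cs}(r-ay)\ge a\operatorname{cs}(r-y)$. This follows from the monotonicity of $\operatorname{cs}$ if $\kappa\le0$, and from its concavity and positivity if $\kappa=1$. Therefore $N(ax)\ge a^2N(x)$ for $x\in[0,r]$, and the last integral is at least $(r-\delta)/3$. □

### 1.5 The Template is not a Local Minimum

We now return to the loss $\varphi$ of setting (B). Let $\varphi'_+$ be its right derivative. Let $\psi_i$ be the convolution of $\varphi'_+\mathbf 1_{(1/i,\infty)}$ with a smooth probability density supported in $[0,1/i]$. Then $\psi_i$ is smooth, is non-decreasing and vanishes near $0$. Moreover $0\le\psi_i\le\varphi'_+$, and $\psi_i\to\varphi'$ at every point of $(0,\infty)$ where $\varphi$ is differentiable.

We apply (9) and Lemma 1 to $\psi_i$, and integrate over $r$. Dominated convergence on the left and Fatou's lemma on the right give
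$$S\ge\frac1{3\operatorname{tn}R}\;\mathbb E\Big(\varphi'(\delta)\,(r-\delta)\,(1-\theta^{n-1})\Big).\tag{14}$$

Suppose that (F) holds. With positive probability, $r$ is such that $\varphi(r)>0$ and $\delta<r$ in some direction. Fix such an $r$. By convexity, $\varphi'_+>0$ on an interval $(r_1,r)$. By (6), $\ell(u)=0$, so $\delta=r$ in the direction $u$. The unit sphere is connected and $\delta$ is continuous in $e$. Hence $r_1<\delta<r$ on a non-empty open set of directions, and the right-hand side of (14) is positive.

Suppose that (F) fails. Then almost surely either $\delta=r$, or $\varphi(r)=0$ and $\varphi'(\delta)=\varphi'(r)=0$. In both cases $\varphi'(\delta)\gamma=\varphi'(r)\langle e,u\rangle$, so $S=0$.

Together with (5), this establishes our main result.

**Theorem 1.** *Let $M$ be $\mathbb R^n$, $\mathbb H^n$ or $\mathbb S^n$, with $n\ge2$, and let $G$ be a group of isometries fixing a point $o$. Let the template $y_0$ be at distance $R>0$ from $o$, with $R<\pi/2$ on the sphere. Assume (A) or (B).*

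*Then $J$ has a derivative $-S\le0$ at $y_0$ in the direction pointing away from $o$, and $S>0$ if and only if the folding condition (F) holds. Under (F), the template is therefore neither a global nor a local minimum of $J$. In setting (B), the slope $S$ satisfies the bound (14), with $\theta$ given by (10).*

*Remark 1.* Take $M=\mathbb R^{\mathbb T}$ with the translations of a discrete torus $\mathbb T$, $o=0$ and setting (A). We recover Theorem 1 of [2], without its assumptions on the density and on the isotropy group. The spherical case applies, for instance, to images of unit norm and positive mean, with $o$ the normalised constant image.

*Remark 2.* In setting (B), condition (F) is easy to check. Let $r_0$ be half the infimum of $d(y_0,p)$ over the points $p\ne y_0$ of the orbit. Then (F) is equivalent to
$$\mathbb P\big(r>r_0\text{ and }\varphi(r)>0\big)>0.$$
Indeed, if $\delta<r$, the closest point $p$ of the orbit satisfies $0<d(y_0,p)<2r$. Conversely, if such a $p$ exists, then $\delta<r$ for all directions close to that of $p$. Finally, for $\delta<r$, convexity shows that $\varphi(\delta)<\varphi(r)$ if and only if $\varphi(r)>0$.

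When the density is positive everywhere, as for a Gaussian noise of any variance, no template escapes the bias.

**Corollary 1.** *Let $G\neq\{\mathrm{id}\}$ be a compact group of isometries of $\mathbb R^n$ or $\mathbb H^n$, with $n\ge2$, and let $y_0$ be any template. Assume (B), with $\varphi$ not identically zero and with a density which is positive everywhere. Then $y_0$ is not a local minimum of $J$.*

*Proof.* If $y_0$ is not fixed by $G$, then $r_0<\infty$, and Remark 2 and Theorem 1 apply.

If $y_0$ is fixed, we argue directly; the quadratic version of this case is treated in [5, Section 5]. Choose a unit vector $v\in T_{y_0}M$ which is not fixed by $G$, and put $C(e)=\max_g\langle e,gv\rangle$. Then $\mathbb E\,C(e)>\mathbb E\langle e,v\rangle=0$. By (1), the right derivative of $\rho([\exp_{y_0}(sv)],[Y])$ at $s=0$ is $-C(e)$. With the same domination as in Section 1.1, the right derivative of $J(\exp_{y_0}(sv))$ is $-\mathbb E\varphi'(r)\;\mathbb E\,C(e)<0$. □

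### 1.6 A Lower Bound on the Bias

For the usual robust losses in $\mathbb R^n$, the slope also bounds the distance to every minimiser. Put $w(x)=\varphi'(x)/x$ for $x>0$, and let $w(0)$ be its limit at $0$, possibly infinite.

**Corollary 2.** *In Theorem 1, take $M=\mathbb R^n$ and setting (B). Assume that $\varphi$ is not identically zero and is differentiable on $(0,\infty)$, that $w$ is non-increasing, and that*
$$\Lambda=\sup_\mu\mathbb E\,w\big(\rho([\mu],[Y])\big)<\infty.$$
*Then every minimiser $\mu_\star$ of $J$ satisfies*
$$\rho([y_0],[\mu_\star])\ \ge\ \frac S\Lambda\ \ge\ \frac1{3R\Lambda}\,\mathbb E\Big[\varphi'(\delta)(r-\delta)\Big(1-\big(\tfrac{r+\delta}{2r}\big)^{n-1}\Big)\Big].$$

*Proof.* The function $t\mapsto\varphi(\sqrt t)$ is concave. This gives the classical bound of reweighted least squares:
$$\varphi(\|x+v\|)\le\varphi(\|x\|)+w(\|x\|)\big(\langle x,v\rangle+\tfrac12\|v\|^2\big).$$
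Take $x=\mu-Z$, where $Z$ is a measurable choice of a point of $[Y]$ closest to $\mu$. We obtain a vector $V_\mu$ such that
$$J(\mu+v)\le J(\mu)+\langle V_\mu,v\rangle+\tfrac\Lambda2\|v\|^2\quad\text{for all }v.$$

At $\mu=y_0$, necessarily $\langle V_{y_0},u\rangle=-S$. The choice $v=Su/\Lambda$ gives $J(\mu_\star)\le J(y_0)-S^2/(2\Lambda)$.

At $\mu=\mu_\star$, necessarily $V_{\mu_\star}=0$, so $J(y_0)\le J(\mu_\star)+\frac\Lambda2\|y_0-\mu_\star\|^2$.

Hence $\|y_0-\mu_\star\|\ge S/\Lambda$, and the same holds for every point of the orbit of $\mu_\star$. □

For the Huber loss, $\Lambda\le1$ whatever the group. For $\varphi(x)=x^p$ with $1\le p<2$, $\Lambda$ is finite when $G$ is finite and the density is bounded, because $\|x\|^{p-2}$ is locally integrable for $n\ge2$.

## 2 Examples with folding and without bias

We now show that setting (B) needs both convexity and isotropy. In this section $M=\mathbb R^n$, the group $G\subset O(n)$ is finite, and the loss is positive and $C^2$ on $(0,\infty)$. A template is *regular* if its isotropy group is trivial. The function $h(x)=\varphi(\|x\|)$ has the locally integrable weak gradient $w(\|x\|)\,x$, where $w(x)=\varphi'(x)/x$ as before.

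We use the following case of Anderson's theorem [3]. If $X$ has a radial non-increasing density, then for each $t$ the probability $\mathbb P(\|X-v\|>t)$ is a non-decreasing function of $\|v\|$.

### 2.1 From a Critical Point to a Global Minimum

It will be enough to make the template a critical point.

**Lemma 2.** *Let $y_0$ be regular. Let $\nu_1$ be a compactly supported law whose criterion $J_1$ is $C^2$ near $y_0$, with $\nabla J_1(y_0)=0$. Then there are $\eta\in(0,1)$ and a law $\nu_0$ with the following properties.*

- *The law $\nu_0$ has a smooth, compactly supported density, which is a non-increasing function of $\|y-y_0\|$.*
- *The point $y_0$ is the only minimiser of $H(\mu)=\int h(y-\mu)\,\nu_0(dy)$.*
- *The orbit $[y_0]$ is the only minimiser of the criterion of $(1-\eta)\nu_0+\eta\nu_1$.*

*Proof.* Choose $\varepsilon>0$ such that $\|g\cdot y_0-y_0\|>8\varepsilon$ for all $g\ne\mathrm{id}$. Let $\nu_0$ have a smooth density $f(\|y-y_0\|)$, with $f'<0$ on $(0,\varepsilon)$ and $f=0$ on $[\varepsilon,\infty)$.

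The function $H$ is smooth and radial about $y_0$. It is non-decreasing in $\|\mu-y_0\|$ by Anderson's theorem. Its Hessian at $y_0$ is a multiple of the identity, with trace
$$\int\varphi'(\|x\|)\,|f'(\|x\|)|\,dx>0.$$
Hence $H(\mu)-H(y_0)\ge c\min(\|\mu-y_0\|^2,1)$ for some $c>0$.

Let $J_0$ be the criterion of $\nu_0$, and put $\Delta(\mu)=\min\big(\rho([\mu],[y_0])^2,1\big)$. If $\|\mu-y_0\|\le3\varepsilon$, the support of $\nu_0$ is already registered with $\mu$, so $J_0(\mu)=H(\mu)$. If $\rho([\mu],[y_0])\ge3\varepsilon$, then $J_0(\mu)\ge\varphi(\varepsilon)>J_0(y_0)$. By invariance, $J_0-J_0(y_0)\ge c_0\Delta$ for some $c_0>0$.

The function $J_1$ is invariant, non-negative, and $C^2$ near its critical point $y_0$. So $J_1-J_1(y_0)\ge-c_1\Delta$ for some $c_1>0$. It remains to choose $\eta$ such that $\eta c_1<(1-\eta)c_0$. □

### 2.2 A Non-Convex Loss with an Isotropic Noise

Assume that $\varphi''(t_*)<0$ for some $t_*>0$. Since $\varphi'\ge0$, this forces $\varphi'(t_*)>0$. Let $G$ be generated by the reflection $(x_1,x')\mapsto(-x_1,x')$. Put $u=(1,0,\dots,0)$ and $h_1=\partial_1h$.

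We have $\partial_1h_1(t_*u)=\varphi''(t_*)<0$, so $\partial_1h_1<0$ on a ball $U$ centred at $t_*u$. Choose $\varepsilon>0$ so small that the cap
$$\{x:\ x_1>t_*,\ \|x\|<t_*+\varepsilon\}$$
lies in $U$. Let $f_1$ be a smooth radial non-increasing density, positive exactly on $\{\|x\|<t_*+\varepsilon\}$.

For $t>0$, take $y_0=tu$ and let $\nu_1$ have density $f_1(y-y_0)$. For $\mu$ with a positive first coordinate,
$$J_1(\mu)=\int_{y_1>0}h(y-\mu)\big(f_1(y-tu)+f_1(y+tu)\big)\,dy.$$
This function is $C^2$ near $y_0$. To see it, split $h$ into a $C^2$ function and a function supported in the ball of radius $t/2$ about $0$. Near $y_0$, the second part contributes a convolution with a smooth function.

By symmetry, $\nabla J_1(y_0)=-S(t)\,u$ for some number $S(t)$. Since $h_1$ is odd in $x_1$,
$$S(t)=\int_{x_1>t}\big(h_1(x_1,x')-h_1(2t-x_1,x')\big)f_1(x)\,dx.$$
This expression is continuous in $t\ge0$, because $h_1$ is locally integrable. We have $S(0)=2\int_{x_1>0}h_1f_1>0$. We also have $S(t_*)<0$, since $h_1$ is strictly decreasing in $x_1$ on $U$. Hence $S(t)=0$ for some $t\in(0,t_*)$.

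For this $t$, Lemma 2 applies, and the resulting noise is isotropic. It satisfies (F). Indeed, when $Y-y_0$ is close to $-t_*u$, the first coordinate of $Y$ is negative. Then $\delta<r$, and $\varphi$ is strictly increasing near $r$.

### 2.3 A Non-Quadratic Loss with an Anisotropic Noise

Assume now that $\varphi$ is convex and is not a multiple of $x^2$. Then $w$ is positive and is not constant. Choose $d_0,d_1,d_2>0$ such that $w'(d_0)\ne0$ and $w(d_1)\ne w(d_2)$. Let $G$ be the group of rotations of $\mathbb R^2$ by multiples of $2\pi/k$. Put
$$a=\operatorname{sign}(w'(d_0))\frac{d_0}{\sqrt2},\qquad R=\frac{d_0}{\sqrt2}\cot\frac\pi k-a,\qquad u=(1,0),\qquad y_0=Ru.$$
We take $k$ so large that $R>\max(d_1,d_2)$ and $R\,|w'(d_0)|>\sqrt2\,w(d_0)$.

For a point $y\neq y_0$ with polar coordinates $(b,\alpha)$, put $D=\|y-y_0\|$ and $\Gamma(y)=w(D)\langle y-y_0,u\rangle$. The function $\Gamma$ is even in $\alpha$, and
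$$-\partial_\alpha\Gamma=b\sin\alpha\,\Big(w(D)-R\,\langle y-y_0,u\rangle\frac{w'(D)}D\Big).$$

Consider the half-line $\alpha=\pi/k$, on which the optimal registration changes. The expression above is positive at the point of this half-line where $\langle y-y_0,u\rangle=0$. It is negative at the point $y_0+(a,d_0/\sqrt2)$, which lies on the half-line by the choice of $R$.

Let $Z(y)$ be the point of $[y]$ closest to $y_0$. Just beyond the half-line, registration replaces the angle $\alpha$ by $-(2\pi/k-\alpha)$. So there are two points $y^+$ and $y^-$ just beyond it where $\Gamma(Z(y))-\Gamma(y)$ is respectively positive and negative. Define
$$\Phi(y)=\big(\langle y-y_0,u\rangle,\ \Gamma(y),\ \Gamma(Z(y))-\Gamma(y)\big)\in\mathbb R^3.$$
At the four points $y_0\pm d_iu$, for $i=1,2$, its values are $\pm d_i\,(1,w(d_i),0)$. Together with $\Phi(y^+)$ and $\Phi(y^-)$, these vectors have $0$ in the interior of their convex hull. This property survives small perturbations.

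Replace each of the six points by a smooth density, symmetric about the first axis and concentrated near the point and its mirror image. Some mixture $\nu_1$ of these densities, with positive weights, then satisfies $\int\Phi\,d\nu_1=0$. By symmetry about the axis, this has three consequences.

- The expectation of $\nu_1$ is $y_0$.
- The convex function $\mu\mapsto\int h(y-\mu)\,\nu_1(dy)$ has a zero gradient at $y_0$, so it is minimal there.
- The criterion $J_1$ has a zero gradient at $y_0$. It is $C^2$ near $y_0$, because the support of $\nu_1$ avoids the orbit of $y_0$ and the half-lines where the registration changes.

Lemma 2 applies again. Condition (F) holds because of the mass near $y^+$ and $y^-$. The two constructions give the following theorem.

**Theorem 2.** *Let $\varphi$ be a loss which is positive and $C^2$ on $(0,\infty)$.*

1. *Suppose that $\varphi$ is not convex, and let $G$ be generated by a reflection of $\mathbb R^n$, with $n\ge2$. There are a regular template $y_0$ and an isotropic noise such that (F) holds and $[y_0]$ is the only minimiser of $J$. The noise has a smooth, compactly supported, radially non-increasing density.*

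2. *Suppose that $\varphi$ is convex and is not a multiple of $x^2$. There are a finite group of rotations of $\mathbb R^2$, a regular template $y_0$ and a variable $Y$ such that (F) holds and $[y_0]$ is the only minimiser of $J$. The variable $Y$ has a smooth, compactly supported density. The point $y_0$ is both its expectation and the only minimiser of $\mathbb E\varphi(\|Y-\mu\|)$.*

## Discussion

Theorems 1 and 2 settle the role of the loss in the theorem of [2]. Consider linear isometric actions on Euclidean spaces of dimension at least two, non-zero templates, and losses which are positive and $C^2$ on $(0,\infty)$, under the moment assumptions above.

- Folding implies a bias for every *isotropic* noise if and only if the loss is convex.
- Folding implies a bias for every *centred* noise if and only if the loss is quadratic.

In particular, for the translations of a non-trivial discrete torus and a Gaussian white noise of any variance, no median, Huber mean or $L^p$ mean with $p\geq1$ recovers the template.

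Theorem 1 does not say that the absence of folding implies consistency, which is false by [10]. Theorem 2 does not provide a consistent estimator either, since its noises are built for one template. On the sphere, some restriction on $R$ is needed: for rotations about an axis, a template on the equator shows no bias [9].

Our proof uses the law of cosines and a rotation-invariant noise, hence constant curvature and finite dimension. For non-quadratic losses, it does not cover the Hilbert spaces of [5] or the non-isometric actions of [6]. We do not know whether Theorem 1 extends to other symmetric spaces, such as the space of positive definite matrices.
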